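# Informational Externalities Across Products: Minimax Regret Exponents for Smooth Random Utility Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm prices a fixed number $d\ge2$ of substitutes for $T$ consumers and learns demand from their purchases. For three nested models and every Hölder smoothness $\alpha\ge0$, we show that minimax regret is $T^{(1+\rho)/(2+\rho)+o(1)}$, provided the norm bound defining the model is large enough. If demand is only known to be monotone and $C^{1+\alpha}$, then $\rho=d/(1+\alpha)$. Our main case is random utility with a $C^\alpha$ taste density that has polynomially decaying tails, and with unknown, heterogeneous, possibly nonlinear $C^{1+\alpha}$ responses to price. There $\rho=\max\{2/(1+\alpha),\,d/(d-1+\alpha)\}$, which has a phase transition at $\alpha=1$ when $d\ge3$. If utility is also quasi-linear, then $\rho=d/(d+\alpha)$. The upper bounds need only revenue feedback and allow demand to vary over time. Exact Thompson sampling on a fine grid satisfies the same bounds in Bayesian regret, for every prior on the model.

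## 1 Introduction

Weaver et al. (2025) identify two informational externalities in price experiments. Smoothness makes a purchase at one price informative about nearby prices, and economic theory adds that demand slopes downward. Their simulations show that the second externality is valuable. Their regret bound does not improve with it, however, and relies on an assumed lower bound for the posterior probability of monotonicity.

This paper asks how much each externality is worth. With one product and smooth demand, monotonicity leaves the worst-case exponent unchanged (Kleinberg and Leighton 2003, Wang et al. 2021). With several products, theory says much more than that demand is monotone. We determine the value of these further restrictions at every level of smoothness. The answer turns on whether consumers differ in how they trade one product's price against another's.

**Earlier work:** Treating revenue as a generic $C^{1+\alpha}$ function gives the exponent $(d+1+\alpha)/(d+2+2\alpha)$, which tends to one as $d$ grows (Liu et al. 2021). Faster rates are known under concavity assumptions (Miao and Wang 2025), which we do not make. Closest to our work, Castiglioni et al. (2026a) learn a multivariate distribution function from one-bit feedback at a nearly dimension-free rate. They obtain regret $\widetilde O(T^{3/4})$ for objectives built from it, and Castiglioni et al. (2026b) improve this exponent in two dimensions. Those regret bounds need no density, but they concern a single distribution function and do not cover heterogeneous price responses.

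Like these authors, we use hierarchical approximation (see also Bungartz and Griebel 2004). Good approximation does not by itself give low regret. With $m$ general features, a bandit algorithm must amplify the approximation error by nearly $\sqrt m$ (Du et al. 2020, Lattimore et al. 2020; see Maran and Szepesvári 2026 for kernels). Section 4 shows that this amplification is subpolynomial when each action has a bounded number of nonzero features. This differs from sparsity of the unknown parameter, which Dong and Yang (2023) study.

## 2 Demand Models and Main Result

This section defines the three models and states the result. Prices lie in $P=[1/2,1]^d$. Each consumer buys at most one product, and buys product $i$ with probability $D_i(p)$. Expected revenue is $R(p)=p\cdot D(p)$. For a sequence of demand functions fixed in advance, regret is

$$\sup_{p\in P}\sum_{t=1}^T R_t(p)-\mathbb E\sum_{t=1}^T R_t(p_t).$$

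For $\beta>0$, the $C^\beta$ norm bounds the derivatives up to order $k=\lceil\beta\rceil-1$ and the $(\beta-k)$-Hölder constants of those of order $k$. The $C^0$ norm is the supremum norm, with no continuity required. Fix $\alpha\ge0$ and $L>0$. A density $f$ on $\mathbb R^d$ is *regular* if

$$\|f\|_{C^\alpha(v+[0,1]^d)}\le L(1+|v|)^{-d-1}\quad\text{for all }v.$$

**Monotone demand ($\mathcal M$).** Each $D_i$ has $C^{1+\alpha}$ norm at most $L$, is nonincreasing in $p_i$, and is nondecreasing in the other prices. Total demand is nonincreasing in every price.

**Random utility ($\mathcal U$).** A consumer obtains utility $v_i-g_i(p_i)$ from product $i$ and zero from not buying, and chooses the best option. The functions $g_i:[0,2]\to\mathbb R$ are nondecreasing and have $C^{1+\alpha}$ norm at most $L$. They vary across consumers according to an arbitrary unknown law. Given $g$, the taste vector $v$ has an unknown regular density.

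**Quasi-linear utility ($\mathcal Q$).** This is the case $g_i(p_i)=p_i$.

Up to a change of $L$, we have $\mathcal Q\subset\mathcal U\subset\mathcal M$. Assign each class an index $\rho$ and an exponent $\gamma=(1+\rho)/(2+\rho)$:

| Class | $\rho$ | $\gamma$ at $\alpha=0$ | $\gamma$ at $\alpha=1$ |
|---|---|---|---|
| $\mathcal M$ | $d/(1+\alpha)$ | $(d+1)/(d+2)$ | $(d+2)/(d+4)$ |
| $\mathcal U$ | $\max\{2/(1+\alpha),\ d/(d-1+\alpha)\}$ | $3/4$ | $2/3$ |
| $\mathcal Q$ | $d/(d+\alpha)$ | $2/3$ | $(2d+1)/(3d+2)$ |

Let $\Omega\subset P$ be the uniform grid with $T\ge2$ points per axis. In each round, Thompson sampling draws a demand function from the exact posterior and posts its best price in $\Omega$, with a fixed rule for ties.

THEOREM 1. *Fix $d\ge2$, $\alpha\ge0$, $L$, $\eta>0$ and one of the three classes. There are constants $C,c>0$, depending only on these, such that:*

*(a) Some policy that observes only revenue has regret at most $CT^{\gamma+\eta}$ for every sequence of demand functions in the class.*

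*(b) For every prior on the class, with demand constant over time, Thompson sampling has Bayesian regret at most $CT^{\gamma+\eta}$.*

*(c) If $L\ge L_0(d,\alpha)$ and $T$ is large, every policy has regret at least $cT^\gamma/\sqrt{\log T}$ for some constant demand function in the class. This holds even if the policy observes which product is bought.*

**Interpreting the Regret:** For $\alpha\le1$, random utility makes $d$ products exactly as hard, in exponent, as two products with monotone demand. For $\alpha\ge1$, it is worth exactly $d-2$ extra derivatives of demand. Quasi-linear utility is worth exactly $d-1$ extra derivatives at every $\alpha$.

The gap between $\mathcal U$ and $\mathcal Q$ needs very little heterogeneity. In the hard instances for $\mathcal U$, all utilities are linear in price, and only a small share of consumers have a different price coefficient for one product.

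In part (b), the constant is uniform over priors. The prior may therefore be conditioned on the restrictions of the model, however small the probability of that event. The sampler itself uses neither $\alpha$ nor the features constructed below.

## 3 Basis Function Approximation

This section shows that $\rho$ controls the number of basis functions needed to approximate revenue, with only a bounded number active at each price.

PROPOSITION 1. *For every $\eta>0$ there are constants $s,C$ with the following property. For each $\tau\in(0,1)$ there is a map $\phi:P\to\mathbb R^m$ with $m\le C\tau^{-\rho-\eta}$ such that each $\phi(p)$ has at most $s$ nonzero entries, and every revenue function in the class is uniformly within $\tau$ of $\langle\phi(\cdot),\theta\rangle$ for some $\theta$.*

*Proof.* The functions within $\tau$ of a fixed finite-dimensional space form a convex set that is closed under pointwise limits. For $\mathcal U$ and $\mathcal Q$, we may therefore fix $g$ and mollify $f$ and $g$. This changes their norms by at most a constant factor. Write $\partial_S=\prod_{j\in S}\partial_j$.

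*Mixed derivatives.* Let $\Phi_i(q)$ be quasi-linear demand at prices $q$. In the coordinates $z_i=-q_i$ and $z_j=q_j-q_i$ for $j\ne i$, it is the distribution function of the vector with entries $-v_i$ and $v_j-v_i$. Let $\tilde f$ be the density of this vector. Then

$$\partial_S\Phi_i(z)=\int\tilde f(z+u)\,du,$$

where $u$ ranges over the negative orthant in the coordinates outside $S$. Regularity gives $\|\partial_S\Phi_i\|_{C^\alpha}\le C$ for every $S$. In particular, $\|\Phi_i\|_{C^{1+\alpha}}\le C$.

In $\mathcal U$, we have $D_i(p)=\Phi_i(g_1(p_1),\dots,g_d(p_d))$, so $\|D_i\|_{C^{1+\alpha}}\le C$. If $i\notin S$, then differentiating in the prices $p_S$ gives $\partial_S\Phi_i$, evaluated at $g(p)$, times $\prod_{j\in S}g_j'(p_j)$. Hence $\|\partial_SD_i\|_{C^\alpha}\le C$ whenever $i\notin S$.

*Expansion.* Let $F=D_i$, written in the coordinates $z\in[-1,1]^d$ for $\mathcal Q$ and in the price coordinates otherwise. Fix an integer $b\ge2$. In one variable, let $E_t$ be the orthogonal projection onto piecewise polynomials of degree at most $\lceil\alpha\rceil$ on $b^t$ equal intervals. Put $\Delta_0=E_0$ and $\Delta_t=E_t-E_{t-1}$. These operators are uniformly bounded in the supremum norm, and Taylor's theorem gives

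$$\|\Delta_tu\|_\infty\le Cb^{-(t-1)\beta}\|u\|_{C^\beta},\qquad t\ge1,\quad\beta\in\{\alpha,1,1+\alpha\}.$$

For $\mathbf t=(t_1,\dots,t_d)$, let $\Delta_{\mathbf t}$ be the tensor product. Write $n_j=(t_j-1)_+$, $\bar n=\max_jn_j$ and $|n|=\sum_jn_j$. For any $S\subseteq\{j:n_j\ge1\}$,

$$\|\Delta_{\mathbf t}F\|_\infty\le Cb^{-(1+\alpha)\bar n}\|F\|_{C^{1+\alpha}},\qquad
\|\Delta_{\mathbf t}F\|_\infty\le Cb^{-\sum_{j\in S}n_j-\alpha\bar n}\|\partial_SF\|_{C^\alpha}.\tag{1}$$

For the second bound, write $\Delta_{t_j}=\Delta_{t_j}\mathcal I_j\partial_j$ for $j\in S$, where $\mathcal I_j$ is integration in coordinate $j$. This is valid because $\Delta_{t_j}$ annihilates constants. Apply the operator in a coordinate attaining $\bar n$ first, using the $C^\alpha$ norm, and then the others, using the supremum norm.

Thus $\|\Delta_{\mathbf t}F\|_\infty\le Cb^{-\omega}$, where

$$\omega=\begin{cases}(1+\alpha)\bar n&\text{in }\mathcal M,\\ \max\{a,\bar n\}+\alpha\bar n,\quad a=\sum_{j\ne i}n_j,&\text{in }\mathcal U,\\ |n|+\alpha\bar n&\text{in }\mathcal Q.\end{cases}$$

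In each case $\omega\ge|n|/\rho$. For $\mathcal M$ and $\mathcal Q$, this follows from $|n|\le d\bar n$. For $\mathcal U$, scale so that $\bar n=1$. Then $|n|/\omega\le(a+1)/(\max\{a,1\}+\alpha)$. This ratio increases on $[0,1]$ and is monotone on $[1,d-1]$, so its maximum is at $a=1$ or $a=d-1$.

*Truncation.* Keep the terms of $F=\sum_{\mathbf t}\Delta_{\mathbf t}F$ with $|n|\le\ell$. The error is at most $C\sum_{k>\ell}(k+1)^db^{-k/\rho}\le C_\ell b^{-\ell/\rho}$. The retained terms lie in the span of $O_\ell(b^{\ell+d})$ monomials restricted to grid cells, and $O_\ell(1)$ of these are nonzero at any point. Multiply them by $p_i$ and collect them over $i$. Take $\ell\ge\rho d/\eta$ and $b$ a sufficiently large integer of order $\tau^{-\rho/\ell}$. □

## 4 Interpolation with Sparse Features

A pricing algorithm can afford to sample heavily only at prices that still look nearly optimal, and these may form an irregular set. This section shows that sparse features allow stable interpolation within any finite set.

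THEOREM 2. *For every integer $s\ge1$ and every $\eta>0$, there is $C\ge1$ with the following property. Let $(\phi_x)_{x\in\Omega}$ be any $N$ vectors in $\mathbb R^m$, each with at most $s$ nonzero entries, and put $\Lambda=CN^\eta$. For at least half of the points $x$, there are coefficients such that*

$$\phi_x=\sum_{y\in\Omega}a_{xy}\phi_y,\qquad\sum_y|a_{xy}|\le\Lambda,\qquad\max_y|a_{xy}|\le\frac{\Lambda m}{N}.$$

**Remark:** The first inequality limits the amplification of approximation error, and the second limits variance. The proof adapts three general ideas: expander decomposition, the connected expansions of many-body scattering (Weinberg 1964), and outlier removal (Dunagan and Vempala 2004).

In this section $\Omega$ is an arbitrary set of size $N\ge2$, and $[s]=\{1,\dots,s\}$. List the nonzero entries of each $\phi_x$ in $s$ slots, padding with zeros. Let $\psi_k(x)$ be the value in slot $k$. Let $\pi_k$ partition $\Omega$ by the coordinate in slot $k$, so it has at most $m$ cells. Every function $x\mapsto\langle\phi_x,\theta\rangle$ then has the form $\sum_k\psi_kf_k$, with $f_k$ constant on the cells of $\pi_k$.

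### 4.1 Choice of Partitions

Consider families of partitions $(\sigma_A)$ of $\Omega$, indexed by nonempty $A\subseteq[s]$. We require that $\sigma_k:=\sigma_{\{k\}}$ refines $\pi_k$, and that $\sigma_A$ refines $\sigma_B$ whenever $A\subseteq B$. Write $\sigma_A(x)$ for the cell containing $x$. Set $\epsilon=\min\{1,\eta/2^{s+4}\}$, and choose a family minimizing

$$\sum_kH(\sigma_k)-\epsilon\sum_{|A|\ge2}H(\sigma_A),$$

where the entropy of a partition is taken under the uniform distribution.

Compare with the family in which $\sigma_k=\pi_k$ and all other partitions are trivial. It follows that the nonnegative function $\sum_k\log(|\pi_k(x)|/|\sigma_k(x)|)$ has mean at most $\epsilon2^s\log N$. Also, $\sum_kN/|\pi_k(x)|$ has mean at most $sm$. By Markov's inequality, at least $3N/4$ points satisfy

$$\max_k\frac1{|\sigma_k(x)|}\le\frac{8smN^{\eta/2}}N.\tag{2}$$

Let $M_A$ be the matrix that averages over the cells of $\sigma_A$. For a random point $X$ with law $q$, define

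$$\Gamma_A(q)=H(M_Aq)-H(q)=\mathbb E\log\frac{q(X)}{M_Aq(X)}=\mathbb E\log|\sigma_A(X)|-H(X\mid\sigma_A(X)).$$

This quantity is nonnegative and increases with $A$. Put $b_N=2s(3+\log(1+\log_2N))$.

LEMMA 1. *For all $q$ and all nonempty $U\subseteq[s]$, $\epsilon\Gamma_U(q)\le2\sum_{k\in U}\Gamma_k(q)+b_N$.*

*Proof.* Assume $|U|\ge2$, the other case being trivial. Given $E\subseteq\Omega$, refine every $\sigma_A$ with $A\subseteq U$ by $\{E,E^c\}$. The new family is admissible, so minimality gives $\epsilon H(1_E\mid\sigma_U)\le\sum_{k\in U}H(1_E\mid\sigma_k)$. Binary entropy at $p$ lies between $p\log(1/p)$ and $p\log(1/p)+p$. Therefore

$$\epsilon\sum_{x\in E}\log\frac{|\sigma_U(x)|}{|\sigma_U(x)\cap E|}\le\sum_{k\in U}\sum_{x\in E}\log\frac{|\sigma_k(x)|}{|\sigma_k(x)\cap E|}+s|E|.$$

Let $E_i=\{x:2^{-i-1}<q(x)\le2^{-i}\}$, and let $I$ be the index with $X\in E_I$. Put $\ell_A=\log(|\sigma_A(X)|/|\sigma_A(X)\cap E_I|)$. Apply the last display to $E_i$, multiply by $2^{-i}$ and sum over $i$. This gives

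$$\epsilon\,\mathbb E\ell_U\le2\sum_{k\in U}\mathbb E\ell_k+2s.$$

Since $M_Uq(X)\ge q(X)e^{-\ell_U}/2$, we have $\Gamma_U(q)\le\mathbb E\ell_U+\log2$. Since $H(X\mid\sigma_k(X))\le H(I)+\mathbb E\log|\sigma_k(X)\cap E_I|$, we have $\mathbb E\ell_k\le\Gamma_k(q)+H(I)$. Finally, $\mathbb EI\le\log_2N$, so $H(I)\le1+\log(1+\log_2N)$. Combining these bounds proves the lemma. □

A *word* is a product $M_{A_1}\cdots M_{A_l}$, and its *support* is $A_1\cup\dots\cup A_l$. Words are doubly stochastic. Put $\kappa=4s/\epsilon$ and $F_n=\exp(\kappa^s(b_N+2n^{-1}\log N))$.

LEMMA 2. *If $W$ is a product of $n$ words, each with support $U$, then $W\le F_nM_U$ entrywise.*

*Proof.* Consider any word with support $U$, and any distributions $q_0,\dots,q_l$ with $M_{A_t}q_{t-1}=M_{A_t}q_t$ for all $t$. Define their *cost* as

$$\mathsf c=\sum_t\big(\Gamma_{A_t}(q_{t-1})+\Gamma_{A_t}(q_t)\big).$$

The distribution $M_Uq_t$ does not depend on $t$, and

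$$H(q_t)-H(q_{t-1})=\Gamma_{A_t}(q_{t-1})-\Gamma_{A_t}(q_t).\tag{3}$$

So the numbers $\Gamma_U(q_t)$ differ from one another by at most $\mathsf c$. We claim that

$$\Gamma_U(q_t)\le\kappa^{|U|}(\mathsf c+b_N)\quad\text{for all }t.\tag{4}$$

If $A_1=U$, then $\Gamma_U(q_0)\le\mathsf c$, and (4) follows. Otherwise, let $r\ge2$ be the first index at which $A_1\cup\dots\cup A_r=U$. The prefix of length $r-1$ has smaller support. By induction on $|U|$, we have $\Gamma_k(q_{r-1})\le\kappa^{|U|-1}(\mathsf c+b_N)$ for every $k$ in that support. For $k\in A_r$, we have $\Gamma_k(q_{r-1})\le\mathsf c$. Lemma 1 now bounds $\Gamma_U(q_{r-1})$, and (4) follows because $(2s+2)/\epsilon\le\kappa$.

Now take $x,y$ in a cell $Z$ of $\sigma_U$. We may assume $W(x,y)\ge1/|Z|$. Expand $W(x,y)$ as a sum over paths from $x$ to $y$. Draw a path $(X_t)$ with probability proportional to its weight, and let $q_t$ be the law of $X_t$. Because $X_{t-1}$ determines $\sigma_{A_t}(X_t)$,

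$$\log W(x,y)=H(X_0,\dots,X_l)-\sum_t\mathbb E\log|\sigma_{A_t}(X_t)|\le-\sum_t\Gamma_{A_t}(q_t)=-\mathsf c/2.$$

The last equality uses (3) and $H(q_0)=H(q_l)=0$. The same two facts give $H(q_t)\le\mathsf c/2$ for every $t$.

Since $\mathsf c\le2\log N$, one of the $n$ factors has cost at most $2n^{-1}\log N$. At an index $t$ in that factor, (4) gives $\log|Z|-H(q_t)=\Gamma_U(q_t)\le\log F_n$. Hence $\log W(x,y)\le-H(q_t)\le\log(F_n/|Z|)$. □

### 4.2 Expansion of the Projection

Given weights $w\in[0,1]^\Omega$, let $V_A$ be the space of functions $w\sum_{k\in A}\psi_kf_k$, where $f_k$ is constant on the cells of $\sigma_k$. Let $\Pi_A$ be the orthogonal projection onto $V_A$, with $\Pi_\emptyset=0$. Define

$$K_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\Pi_B,\qquad\text{so that}\qquad\Pi_A=\sum_{B\subseteq A}K_B.$$

The matrix $K_A$ is symmetric, has range in $V_A$, and is block diagonal with respect to $\sigma_A$.

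For $B\subsetneq U$, Möbius inversion gives

$$\sum_{A:\,A\cup B=U}K_A=\sum_{B\subseteq B'\subseteq U}(-1)^{|U\setminus B'|}\Pi_{B'}.$$

Each $\Pi_{B'}$ on the right satisfies $\Pi_{B'}K_B=K_B$, and the signs sum to zero. Therefore

$$K_UK_B=-\sum_{A\subsetneq U:\ A\cup B=U}K_AK_B.\tag{5}$$

Call a matrix *$(A,\lambda)$-dominated* if its absolute value is entrywise at most $\lambda$ times a convex combination of words with support $A$. The product of an $(A,\lambda)$-dominated matrix and a $(B,\lambda')$-dominated matrix is $(A\cup B,\lambda\lambda')$-dominated.

Fix positive integers $n_1,\dots,n_s$. Put $\Lambda_0=1$ and

$$B_j=2^{s+2}(2^s\Lambda_{j-1})^{6n_j}F_{n_j}^2,\qquad\Lambda_j=3B_j,\qquad
\beta_j(x;w)=\frac1{B_j}\sum_{|U|=j}|\sigma_U(x)|\,K_U^{4n_j}(x,x).$$

Each summand in $\beta_j$ is nonnegative.

LEMMA 3. *Let $1\le j\le s+1$, and suppose $\beta_i(x;w)\le2$ for all $x$ and all $i<j$. Then $K_A$ is $(A,\Lambda_{|A|})$-dominated whenever $1\le|A|<j$. If $j\le s$, then also $\sum_x\beta_j(x;w)\le\binom sjN/2^{s+2}$.*

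*Proof.* We use induction on $j$. Fix $U$ with $|U|=j$, write $n=n_j$ and $\lambda=\Lambda_{j-1}$, and assume domination for all proper subsets of $U$.

*Trace bound.* We show that on each cell $Z$ of $\sigma_U$,

$$\operatorname{tr}_ZK_U^{4n}\le(2^s\lambda)^{6n}F_n^2.\tag{6}$$

If $j=1$, then $K_U$ is a projection of rank at most one on $Z$, and (6) holds. Otherwise, consider tuples $u=(u_B)$ of functions on $Z$, indexed by the nonempty proper subsets of $U$. Define

$$\Sigma u=\sum_BK_Bu_B,\qquad(Qu)_A=-\sum_{B:\,A\cup B=U}K_Bu_B.$$

The map $\Sigma$ is onto the restriction of $V_U$ to $Z$, and (5) says that $K_U\Sigma=\Sigma Q$. Hence the nonzero eigenvalues of $K_U$ on $Z$ are among those of $Q$, counted with multiplicity. By Schur's inequality, the squared moduli of the eigenvalues of a matrix sum to at most its squared Frobenius norm. So $\operatorname{tr}_ZK_U^{4n}\le\|Q^{2n}\|_F^2$.

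The blocks of $Q^{2n}$ contain at most $2^{s(2n+1)}$ terms in total. Each is a product of $2n$ matrices $K_B$ in which consecutive indices have union $U$. Group the factors in pairs and apply Lemma 2. Each term is then at most $\lambda^{2n}F_nM_U$ in absolute value, and $M_U$ has Frobenius norm one on $Z$. This proves (6). Multiplying (6) by $|Z|$ and summing over $Z$ and $U$ bounds $\sum_x\beta_j$ as claimed.

*Domination.* Suppose also that $\beta_j\le2$ everywhere. The matrix $K_U^{4n}$ is positive semidefinite and block diagonal, so $|K_U^{4n}|\le2B_jM_U$. From $K_U\Pi_U=K_U$ we obtain

$$K_U=K_U^{4n}+\sum_{i=1}^{4n-1}\sum_{B\subsetneq U}K_U^iK_B.$$

By repeated use of (5), the inner sum is a signed sum of at most $2^{s(i+1)}$ products of $i+1$ lower-order matrices. The indices in each product have union $U$. Hence $K_U$ is dominated with constant $2B_j+(2^s\lambda)^{4n+1}\le\Lambda_j$. □

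### 4.3 Choice of Weights

Lemma 3 controls $\beta_j$ only on average. The next lemma makes the control uniform by lowering the weights of a few points.

LEMMA 4. *There is $w\in[0,1]^\Omega$ such that $\beta_j(x;w)\le2$ for all $j$ and $x$, and $w(x)=1$ for at least $3N/4$ points.*

*Proof.* We first record a limit. Suppose positive weights $w$ vary so that $r=\max_{G^c}w/\min_Gw\to0$ for a fixed set $G$. We claim that

$$\beta_j(x;1_Gw)=1_G(x)\,\beta_j(x;w)+o(1).\tag{7}$$

Write the unweighted space $V_A$ as $Y_0\oplus Y_1$, where $Y_0$ consists of its functions that vanish on $G$. Restriction to $G$ is injective on $Y_1$. Hence $\|1_{G^c}wh\|\le C'r\|1_Gwh\|$ for $h\in Y_1$, with $C'$ independent of $w$. The space $w(Y_0\oplus Y_1)$ and the orthogonal sum $wY_0\oplus1_GwY_1$ have the same dimension, and every unit vector of the second is within $C'r$ of the first. Their projections therefore differ by $o(1)$, which gives $1_G\Pi_A^w-\Pi_A^{1_Gw}\to0$. The same limit follows for $K_A$ and its powers, proving (7).

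Now fix $\theta\in(0,1)$ and put $\theta_j=\theta^{2^{s-j}}$, so that $\prod_{i>j}\theta_i=\theta_j/\theta$. For $u_j\in[\theta_j,1]^\Omega$, set $w=\prod_ju_j$. Consider the map that replaces each $u_j(x)$ by the point of $[\theta_j,1]$ nearest to $u_j(x)+1-\beta_j(x;w)$. It is continuous, because $\dim V_A$ is constant over positive weights. Brouwer's theorem gives a fixed point, at which

$$u_j(x)>\theta_j\ \Rightarrow\ \beta_j(x;w)\le1,\qquad u_j(x)<1\ \Rightarrow\ \beta_j(x;w)\ge1.\tag{8}$$

Let $\theta\to0$ along a sequence on which every ratio $w(x)/\theta_j$ converges in $[0,\infty]$ and every set $\{x:u_j(x)<1\}$ is constant. Put $G_0=\Omega$ and $G_j=\{x:w(x)/\theta_j\to\infty\}$. These sets decrease with $j$, and (7) applies to each of them.

For $x\in G_j$ and $i\le j$, eventually $u_i(x)\ge w(x)>\theta_i$. By (7) and (8), for small $\theta$,

$$\beta_i(\,\cdot\,;1_{G_j}w)\le2\quad\text{for all }i\le j.\tag{9}$$

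Apply Lemma 3 to the weights $1_{G_{j-1}}w$. With (7) and (8), it shows that at most $\binom sjN/2^{s+2}+o(1)$ points of $G_{j-1}$ have $u_j<1$. Summed over $j$, there are at most $N/4$ such exceptional points.

Take any other point $x$. If $x\in G_{j-1}$, then $u_1(x)=\dots=u_j(x)=1$, so $w(x)\ge\theta_j/\theta$ and $x\in G_j$. By induction, $x\in G_s$ and $w(x)=1$. By (9), the weights $1_{G_s}w$ have the required properties for small $\theta$. □

*Proof of Theorem 2.* Set $\eta_s=\eta/2$ and, working downward, $n_j=\lceil12\kappa^s/\eta_j\rceil$ and $\eta_{j-1}=\eta_j/(18n_j)$. Then $F_{n_j}^2$ is at most $N^{\eta_j/3}$ times a polylogarithmic factor. Induction gives $\Lambda_j=O(N^{\eta_j})$.

Take $w$ from Lemma 4 and put $a_{xy}=\Pi_{[s]}(x,y)w(y)$. At least $N/2$ points satisfy both (2) and $w(x)=1$. For these points $\phi_x=\sum_ya_{xy}\phi_y$, because $\Pi_{[s]}$ fixes $w\langle\phi,\theta\rangle$ for every $\theta$.

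By Lemma 3, $|\Pi_{[s]}|$ is at most $2^s\Lambda_s$ times a convex combination of words. Row $x$ of any word sums to one, and its entries are at most $\max_k1/|\sigma_k(x)|$. Together with (2), this proves both inequalities. □

## 5 Regret Bounds

This section proves parts (a) and (b) of Theorem 1. Return to the price grid $\Omega$, which has $N=T^d$ points. Revenue is Lipschitz in every class, so restricting prices to $\Omega$ costs $O(1)$ in total.

Take the features of Proposition 1, and take $\Lambda$ from Theorem 2. Let $\mathcal H$ be the closed convex set of functions on $\Omega$ that are within $\tau$ of a linear function of the features. Put $J=2+\lceil\log_2(NT)\rceil$ and $V=J^4\Lambda^2m$. Given a distribution $\nu$ on $\Omega$, call $x$ *light* if $\nu(x)\le1/(NT)$.

LEMMA 5. *For every $\nu$ there is a family of at most $J^2$ subsets of $\Omega$ with the following property. Each $x$ has a set $S_x\ni x$ from the family and coefficients $(a_{xy})_{y\in S_x}$ such that:*

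*(i) $|h(x)-\sum_ya_{xy}h(y)|\le2\Lambda\tau$ for all $h\in\mathcal H$;*

*(ii) $|a_{xy}|\le\Lambda m/|S_x|$ and $\sum_{x,y}a_{xy}^2\le J^2\Lambda^2m$;*

*(iii) $\nu(x)\le2\nu(y)$ for all $y\in S_x$, unless $x$ is light.*

*Proof.* Put the light points in one group, and group the others by the dyadic size of $\nu(x)$. There are at most $J$ groups. Within each group, apply Theorem 2 repeatedly to the points that have not yet received coefficients. This takes at most $J$ steps per group. Parts (i) and (iii) are immediate. Part (ii) follows from $\sum_ya_{xy}^2\le\Lambda^2m/|S_x|$ and $\sum_x1/|S_x|\le J^2$. □

### 5.1 Thompson Sampling

We follow the information-ratio method of Russo and Van Roy (2016). Let $p^*$ be the best grid price, and let $\nu$ be its posterior law in round $t$. For $\nu(x)>0$, put

$$h_x(y)=\mathbb E_t[R(y)\mid p^*=x]-\mathbb E_t[R(y)].$$

This is a difference of two elements of $\mathcal H$. The conditional regret in round $t$ is $\sum_x\nu(x)h_x(x)$. Let $I_t$ be the information about $p^*$ gained in that round. Pinsker's inequality and the chain rule give

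$$I_t\ge2\sum_{x,y}\nu(x)\nu(y)h_x(y)^2,\qquad\sum_t\mathbb EI_t\le\log N.$$

Light points contribute at most $1/T$ to the conditional regret. By Lemma 5 and the Cauchy–Schwarz inequality, the other points contribute at most

$$4\Lambda\tau+\Big(\sum_{x\text{ not light}}\ \sum_{y\in S_x}\frac{\nu(x)a_{xy}^2}{\nu(y)}\Big)^{1/2}\sqrt{I_t/2}\ \le\ 4\Lambda\tau+\sqrt{VI_t}.$$

Bayesian regret is therefore at most

$$O(1)+4\Lambda\tau T+\sqrt{VT\log N}.\tag{10}$$

Set $\tau=T^{-1/(2+\rho)}$, so that $\tau T=\sqrt{\tau^{-\rho}T}=T^\gamma$. First take the exponent in Proposition 1 small enough, which fixes $s$. Then take the exponent in Theorem 2 small enough. This makes (10) at most $CT^{\gamma+\eta}$ and proves part (b). □

### 5.2 Time Varying Demand

For part (a), we use exponential weights (Auer et al. 2002) with a kernel estimator, in the spirit of Bubeck et al. (2017). Put $\epsilon=\sqrt{V\log N/T}$ and $\lambda=\epsilon/V$. If $\epsilon>1/2$, the bound below is trivial, so assume $\epsilon\le1/2$. In round $t$:

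1. Set $\nu_t(x)\propto\exp(\lambda\sum_{u<t}\hat r_u(x))$, and apply Lemma 5 to $\nu_t$.
2. With probability $1-\epsilon$, draw a price from $\nu_t$. Otherwise draw a uniform set from the family and a uniform price from that set. Let $\nu_t'$ be the law of the posted price $p_t$.
3. Observe revenue $r_t\in[0,1]$. Set $\hat r_t(x)=a_{xp_t}r_t/\nu_t'(p_t)$, which is zero if $p_t\notin S_x$.

For $y\in S_x$, we have $\nu_t'(y)\ge\epsilon/(J^2|S_x|)$. Hence $|\lambda\hat r_t(x)|\le1$. We also have $\nu_t(x)\le J^2\nu_t'(y)$. For light $x$ this follows from $\epsilon\ge1/T$, and for other $x$ it follows from (iii). Thus $\mathbb E_t\sum_x\nu_t(x)\hat r_t(x)^2\le V$.

The exponential-weights inequality states that, for every $x$,

$$\sum_t\hat r_t(x)-\sum_t\langle\nu_t,\hat r_t\rangle\le\frac{\log N}\lambda+\lambda\sum_t\langle\nu_t,\hat r_t^2\rangle.$$

By (i), each estimate has bias at most $2\Lambda\tau$. The exploration in step 2 costs at most $\epsilon T$. Regret is therefore at most

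$$O(1)+4\Lambda\tau T+3\sqrt{VT\log N}.$$

The choices made after (10) prove part (a). □

## 6 Lower Bounds

This section proves part (c). We construct demand with constant revenue and then hide a small gain at one of many prices.

LEMMA 6. *Let $D^0$ have constant revenue on $P$, with all $d+1$ choice probabilities bounded away from zero. Suppose that, for every small $\delta$, the class contains demand functions $D^0+e_z$ for $z\in Z$, where $|Z|\ge c\delta^{-\rho}$ and*

$$\|e_z\|_\infty\le C\delta,\qquad\sup_pp\cdot e_z(p)\ge c\delta,\qquad\sup_p\sum_z|e_z(p)|^2\le C\delta^2\log(1/\delta).$$

*Then the conclusion of Theorem 1(c) holds.*

*Proof.* Let $A_z=\{p:p\cdot e_z(p)\ge c\delta/2\}$, and let $F_z$ be the fraction of rounds spent in $A_z$. Each price lies in $O(\log(1/\delta))$ of these sets. So the average over $z$ of $\mathbb E_0F_z$ is $O(\delta^\rho\log(1/\delta))$.

One observation at $p$ contributes $O(|e_z(p)|^2)$ to the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)$ between the laws of the history. The average divergence is thus $O(T\delta^{2+\rho}\log(1/\delta))$. Take $\delta^{2+\rho}=c'/(T\log T)$ with $c'$ small. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_zF_z$ is at most $1/2$. For some $z$, regret is then at least $c\delta T/4$. □

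### 6.1 Constant Revenue and Local Perturbations

Choose a smooth positive density $f_0$ equal to $c_0|v|^{-d-1}$ for $|v|\ge1/2$, with $c_0$ small. It is regular when $L$ is large. Let $\Phi^0$ be its quasi-linear demand.

Consumers with $|v|<1/2$ buy nothing on $P$. In polar coordinates $v=\vartheta/u$, the density $c_0|v|^{-d-1}$ becomes $c_0\,du\,d\vartheta$. The payment of such a consumer is $-\frac d{du}\max\{0,\max_i(\vartheta_i-up_i)\}$. Integrating over $u>0$ gives $\max\{0,\max_i\vartheta_i\}$, which does not depend on $p$. Hence $\Phi^0$ has constant revenue on $P$.

To perturb demand, we use the operator

$$\mathcal L=\partial_1\cdots\partial_d(\partial_1+\dots+\partial_d),$$

which comes from the classical correspondence between surplus functions and taste densities (Anderson et al. 1992). Let $W$ be smooth with compact support. Adding $\mathcal LW$ to a density preserves total mass and adds $-\nabla W$ to quasi-linear demand. Indeed, integrating $\mathcal LW$ over the tastes that select $i$ at prices $q$ gives

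$$\int_0^\infty\Big(\partial_i\sum_k\partial_kW\Big)(q+t\mathbf 1)\,dt=-\partial_iW(q).$$

Below, $h$ is a small width and $\epsilon$ is a small constant.

### 6.2 Monotone and Quasi-Linear Demand

Let $\chi$ be smooth and supported in $[-1,1]^d$, with $\nabla\chi(0)=(-1,0,\dots,0)$. For $z$ in an $h$-grid of $P$, set

$$W_z(q)=\epsilon h\delta\,\chi((q-z)/h),\qquad e_z=-\nabla W_z.$$

There are order $h^{-d}$ such points, and the supports have bounded overlap. Also, $z\cdot e_z(z)\ge\epsilon\delta/2$.

For $\mathcal Q$, take $\delta=h^{d+\alpha}$. Then $\|\mathcal LW_z\|_{C^\alpha}=O(\epsilon)$, so $f_0+\mathcal LW_z$ is a positive regular density.

For $\mathcal M$, take $\delta=h^{1+\alpha}$. Then $\|e_z\|_{C^{1+\alpha}}=O(\epsilon)$. Since $f_0>0$, the derivatives of $\Phi^0$ satisfy the sign restrictions strictly on $P$. The restrictions therefore survive the perturbation.

In both cases $h^{-d}=\delta^{-\rho}$, and Lemma 6 applies.

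### 6.3 Heterogeneous Price Sensitivity

**Base model:** Give a share $\kappa$ of consumers the responses $g_1(p_1)=\lambda p_1$ and $g_j(p_j)=p_j$ for $j\ne1$. Here $\lambda$ is uniform on $[1,2]$, and the taste density is $f_0$. Their revenue per consumer, $R_1(p)$, is smooth.

Fix a smooth cutoff $\psi$ with compact support in the open positive orthant, equal to one near $[1/2,2]^d$. Put

$$W_1(p)=\psi(p)\int_1^{|p|}R_1(tp/|p|)\,\frac{dt}t,$$

so that $p\cdot\nabla W_1=R_1$ on $P$. Let the remaining consumers be quasi-linear, with density $f_0+\frac\kappa{1-\kappa}\mathcal LW_1$. For any sufficiently small fixed $\kappa$, this density is positive and regular. The correction cancels $\kappa R_1$, so total revenue is constant on $P$.

**Alternatives:** Fix $k\in\{2,d\}$ and put $\delta=h^{k-1+\alpha}$. Let $Z$ be an $h$-grid of $\{z\in[1/2,1]^k:z_1-z_2\ge1/4\}$. Let $\chi(\xi_2,\dots,\xi_k)$ be smooth and supported in $[-1,1]^{k-1}$, with $\nabla\chi(0)=(1,0,\dots,0)$. In alternative $z$, consumers of type $\lambda$ have density $f_0+\mathcal LW_{z,\lambda}$, where

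$$W_{z,\lambda}(q)=\epsilon h^{k+\alpha}\psi(q)\,\chi(\xi),\qquad\xi_j=\frac{(q_j-z_j)-(q_1-\lambda z_1)}h.$$

The operator $\partial_1+\dots+\partial_d$ annihilates $\chi(\xi)$, so at most $k$ of the derivatives in $\mathcal L$ fall on $\chi$. Hence $\|\mathcal LW_{z,\lambda}\|_{C^\alpha}=O(\epsilon)$, and every alternative belongs to $\mathcal U$.

At prices $p$, type $\lambda$ faces $q=(\lambda p_1,p_2,\dots,p_d)$, so that $\xi_j=(p_j-z_j-\lambda(p_1-z_1))/h$. The change in demand is

$$e_{z,j}(p)=-\kappa\epsilon\delta\int_1^2\frac{\partial\chi}{\partial\xi_j}(\xi)\,d\lambda\quad(2\le j\le k),\qquad e_{z,1}=-\sum_{j=2}^ke_{z,j},$$

and it is zero for the other products. When $(p_1,\dots,p_k)=z$, every type has $\xi=0$. Revenue there rises by $\kappa\epsilon\delta(z_1-z_2)\ge\kappa\epsilon\delta/4$.

It remains to bound the information available at a fixed price $p$. Consider the points $z$ with $ih\le|p_1-z_1|<(i+1)h$. For $e_z(p)$ to be nonzero, some $\lambda$ must put $\xi$ in $[-1,1]^{k-1}$. This leaves $O(1)$ choices of $z_1$, then $O(i+1)$ choices of $z_2$, and then $O(1)$ choices of the other coordinates. For each such $z$, the relevant values of $\lambda$ have measure $O(1/(i+1))$. Therefore

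$$\sum_z|e_z(p)|^2\le C\delta^2\sum_{0\le i\le1/h}\frac1{i+1}\le C\delta^2\log(1/\delta).$$

Lemma 6 applies with index $k/(k-1+\alpha)$. Taking the better of $k=2$ and $k=d$ completes the proof of Theorem 1. □

## 7 Extensions and Limitations

**Left-Digit Bias:** Suppose each $g_i$ may jump at finitely many known prices, and agrees between them with functions of the kind allowed in $\mathcal U$. The sizes of the jumps may be unknown and may differ across consumers. Apply Proposition 1 separately on each resulting box of prices, and place a grid in each box. Sparsity is unchanged, while $m$ and $N$ grow by constant factors. Parts (a) and (b) therefore hold with the same exponent.

**Computational Issues:** The coefficients in Lemma 5 can be found by linear programming. Each round of the policy in Section 5.2 thus requires polynomially many linear programs, each of size polynomial in $T$ for fixed $d$.

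**Limitations:** The constants grow very quickly with $d$ and $1/\eta$, and we do not know whether $T^\eta$ can be replaced by a polylogarithmic factor. The results for $\mathcal U$ and $\mathcal Q$ use the regularity of the joint taste density and do not cover arbitrary taste distributions. Part (b) concerns exact posterior sampling. It does not cover the Gaussian likelihood approximation used by Weaver et al. (2025).

## References

Anderson SP, de Palma A, Thisse JF (1992) *Discrete Choice Theory of Product Differentiation* (MIT Press, Cambridge, MA).

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Bubeck S, Lee YT, Eldan R (2017) Kernel-based methods for bandit convex optimization. *ACM Symposium on Theory of Computing*.

Bungartz HJ, Griebel M (2004) Sparse grids. *Acta Numerica* 13:147–269.

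Castiglioni M, Lunghi A, Marchesi A (2026a) The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. *arXiv:2602.10868*.

Castiglioni M, Lunghi A, Marchesi A (2026b) Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. *arXiv:2607.20258*.

Dong J, Yang LF (2023) Does sparsity help in learning misspecified linear bandits? *arXiv:2303.16998*.

Du SS, Kakade SM, Wang R, Yang LF (2020) Is a good representation sufficient for sample efficient reinforcement learning? *International Conference on Learning Representations*.

Dunagan J, Vempala S (2004) Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68(2):335–373.

Kleinberg R, Leighton T (2003) The value of knowing a demand curve: Bounds on regret for online posted-price auctions. *IEEE Symposium on Foundations of Computer Science*, 594–605.

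Lattimore T, Szepesvári C, Weisz G (2020) Learning with good feature representations in bandits and in RL with a generative model. *International Conference on Machine Learning*.

Liu Y, Wang Y, Singh A (2021) Smooth bandit optimization: Generalization to Hölder space. *International Conference on Artificial Intelligence and Statistics*.

Maran D, Szepesvári C (2026) Sharper guarantees for misspecified kernelized bandit optimization. *arXiv:2605.05967*.

Miao S, Wang Y (2025) Network revenue management with nonparametric demand learning: $\sqrt T$-regret and polynomial dimension dependency. *Mathematics of Operations Research*, doi:10.1287/moor.2022.0086.

Russo D, Van Roy B (2016) An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17(68):1–30.

Wang Y, Chen B, Simchi-Levi D (2021) Multimodal dynamic pricing. *Management Science* 67(10):6136–6152.

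Weaver IN, Kumar V, Jain L (2025) Nonparametric pricing bandits leveraging informational externalities to learn the demand curve. *Marketing Science* 44(6):1299–1320, and Electronic Companion.

Weinberg S (1964) Systematic solution of multiparticle scattering problems. *Physical Review* 133(1B):B232–B256.
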